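# An Exact Graph Condition for Coordinatewise Linear Leaderless Consensus of Networked Mechanical Systems Robust to Independent Channel Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which communication graphs allow leaderless agents to agree on a motion through a linear protocol that no constant delays can make exponentially unstable. The protocol is time invariant and acts on one coordinate, each agent is stable in isolation, and each scalar channel has its own delay. At the nominal delays, the agreed motion must be the only persistent behavior. The protocol may otherwise be heterogeneous, of any dimension, and tailored to the graph and the nominal delays. It is shown that consensus of order $k$ is achievable if and only if the graph contains a chain of $k$ channel-disjoint cycles whose last member reaches all agents. Second-order consensus therefore requires a communication loop separate from the one that carries position, whereas distinct frequencies can share one loop. A matching adaptive scheme is given for uncertain mechanical systems. For coupled coordinates and shared delays, we prove an asymptotically sharp bound in terms of fractional cycle packing. We also show that the separate loop is necessary for a class of nonlinear protocols.

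**Keywords:** Second-order consensus, communication delay, networked mechanical systems, distributed observer, cycle packing.

## I. Introduction

Robots and spacecraft that move together must coordinate through delayed signals. How difficult this is depends on the motion on which they have to agree.

Delay-tolerant schemes fall into two groups. In the first, the agents come to rest at a common position, which is called *rendezvous*, and exchanging physical states is enough (see, e.g., [2], [3]). In the second, the agents keep moving. Wang and Cheng [1] obtained *second-order consensus* of uncertain mechanical systems under arbitrary known constant delays by adding a distributed velocity observer, which sends an extra variable over every link. Related designs appear in [4], [5], and the serial protocols in [6] reach consensus of order $k$ by composing $k$ first-order loops.

Less is known about necessity. The internal model principle [7] constrains the dynamics inside the agents, but does not count the signals between them. The negative results in [8], [9] concern static gains that must serve a whole family of graphs. The recent work [10] shows that harmonic agreement trajectories are fragile under transmission delays. These results leave open *whether the observer loop can be avoided by a better design, and which graphs support delay-robust consensus of a given order*.

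In this paper, we answer both questions for linear time-invariant protocols that act on one coordinate, are stable at each isolated agent, and have no persistent modes other than the agreed motion. We require consensus at the nominal delays, and absence of exponential growth for all constant delays, chosen independently for each channel. Such a protocol of order $k$ exists if and only if the graph contains a *$k$-chain* of disjoint cycles (Theorems 1 and 2). The necessity proof extracts a cascade of $k$ loops from an arbitrary protocol, with no assumption on the signs or structure of its gains.

We then give two necessary conditions under weaker assumptions. If $m$ coordinates may be coupled and parallel channels may share a delay, then $km$ cannot exceed the fractional cycle packing number, and this bound is asymptotically sharp on strongly connected graphs (Theorem 3). If a nonlinear protocol for one coordinate is translation covariant and has Lipschitz steady responses, then it needs an auxiliary loop to sustain a given nonzero velocity under small delay errors (Theorem 4).

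## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed multigraph on the agents $\mathcal V=\{1,\dots,n\}$. Each *channel* $e\in\mathcal E$ carries one real signal from its sender $e^-$ to its receiver $e^+\ne e^-$. The channels with a given sender and receiver form a *link*. Paths and cycles follow the flow of information, and paths of length zero are allowed. A *root* is an agent from which all agents can be reached. The graph *has a spanning tree* if it has a root.

*Definition 1:* A *$k$-chain* consists of pairwise disjoint sets $\mathcal E_1,\dots,\mathcal E_k\subseteq\mathcal E$, cycles $\mathcal C_j\subseteq\mathcal E_j$, and agents $i_1,\dots,i_{k-1}$ such that

1. every agent can be reached from $\mathcal C_1$ along $\mathcal E_1$;
2. for $j<k$, agent $i_j$ can be reached from $\mathcal C_{j+1}$ along $\mathcal E_{j+1}$, and $\mathcal C_j$ can be reached from $i_j$ along $\mathcal E_j$.

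The *fractional cycle packing number* $\nu^*$ is the largest total of nonnegative weights on the cycles such that the cycles through each channel weigh at most one together. By linear programming duality,

$$\nu^*=\min\Big\{\sum_e l_e:\ l_e\ge0,\ \sum_{e\in\mathcal C}l_e\ge1\text{ for every cycle }\mathcal C\Big\}.\tag{1}$$

*Lemma 1 ([11]):* Let $W$ be row stochastic, with $W_{ab}>0$ exactly when a channel leads from $b$ to $a$. If the graph has a spanning tree, then $1$ is a simple eigenvalue of $W$. It has the right eigenvector $\mathbf 1$ and a left eigenvector $\gamma\ge0$ that is positive exactly at the roots.

### B. Equations of Motion of Mechanical Systems

Agent $i$ has the configuration $q_i\in\mathbb R^m$ and obeys

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i.\tag{2}$$

We assume the usual properties of manipulators with revolute joints.

*Property 1:* $M_i$ is symmetric, bounded and uniformly positive definite, $g_i$ is bounded, and $\|C_i\|$ is at most a constant times $|\dot q_i|$.

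*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)a_i$ for a known regressor $Y_i$ and an unknown constant vector $a_i$.

### C. Linear Protocols

A *linear protocol* generates a reference position $q_{d,i}\in\mathbb R^m$ at each agent by

$$\dot x_i=A_ix_i+\sum_{e^+=i}b_e\,y_e(t-T_e),\qquad y_e=c_e^Tx_{e^-},\qquad q_{d,i}=F_ix_i.\tag{3}$$

Its real coefficients and its dimensions may depend on the agent, on $\mathcal G$, and on nominal delays $T_e^0>0$. They are fixed before the actual delays $T_e>0$ are chosen.

With *independent delays*, every positive vector $T$ is admissible. With *shared delays*, the channels of each link have the same delay, both nominal and actual. In that case the channel variables $z_e$ and $w_e$ below are also taken equal within each link.

Stack the coefficients into matrices $A,B,C$, let $p$ be the Laplace variable, and put $H(p)=C(pI-A)^{-1}B$. Note that $H_{fe}\neq0$ only if $e^+=f^-$. The characteristic function of (3) is

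$$\chi_T(p)=\det(pI-A)\,\det\big(I-H(p)\,\mathrm{diag}(e^{-pT_e})\big).\tag{4}$$

The solutions of the form $e^{\lambda t}$ times a polynomial make up a space whose dimension is the multiplicity of $\lambda$ in $\chi_T$. Every solution is a finite sum of such solutions with $\operatorname{Re}\lambda\ge0$, called its *persistent part*, plus an exponentially decaying remainder [12, Ch. 7].

Let $d$ be a nonconstant real polynomial with all its roots on the imaginary axis. Let $\mathcal S_d$ be the space of $\mathbb R^m$-valued solutions of $d(\mathrm d/\mathrm dt)q=0$. The *order* $k$ is the largest multiplicity of a root of $d$. Rendezvous corresponds to $d=p$, and second-order consensus to $d=p^2$.

*Definition 2:* The protocol (3)

1. is *leaderless* if every $A_i$ is Hurwitz, so that no agent sustains a motion by itself;
2. is *delay robust* if $\chi_T$ has no root with $\operatorname{Re}p>0$ for any admissible $T$;
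3. *achieves consensus on $d$* if, for $T=T^0$, every solution satisfies $q_{d,i}-q^*\to0$ for all $i$ and some common $q^*\in\mathcal S_d$, and the map from persistent parts to $q^*$ is a bijection onto $\mathcal S_d$.

*Remark 1:* The class (3) also covers schemes that feed back physical positions. On the invariant set where its sliding vectors and parameter errors vanish, the scheme of [1] reads

$$\dot v_i=-\sum_jb_{ij}[v_i-v_j(t-T_{ij})],\qquad \dot q_i=\Big(1+\sum_jw_{ij}T^0_{ij}\Big)v_i-\sum_jw_{ij}[q_i-q_j(t-T_{ij})].$$

This is a linear protocol with two channels per link and coordinate. If the graph has a spanning tree and every agent has a neighbor, it meets all of Definition 2 with $d=p^2$.

## III. Necessity of Distributed Observers

In this section, we turn delay robustness into a property of one constant matrix, and then extract a cascade from that matrix. We repeatedly use Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a connected open set is zero-free or identically zero.

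### A. Consequences of Delay Robustness

Write $Z=\mathrm{diag}(z_e)$. The following lemma is a marginal version of the frequency-sweeping test of [13].

*Lemma 2:* For a leaderless, delay-robust protocol, $\det(I-H(p)Z)\neq0$ whenever $\operatorname{Re}p>0$ and all $|z_e|\le1$.

*Proof:* Otherwise the spectral radius $\rho(H(p_0)Z)$ is at least one at some such point. The spectral radius of a holomorphic matrix function is subharmonic [14]. Maximizing over one variable at a time, we may assume that all $|z_e|=1$.

The function $p\mapsto\rho(H(p)Z)$ is continuous on the closed right half plane and tends to zero at infinity. By the strong maximum principle, it exceeds one at some imaginary $\lambda$, which we may take nonzero. Let $\mu$ be an eigenvalue of $H(\lambda)Z$ with $|\mu|>1$.

Choose admissible $\theta_e>0$ with $e^{-\lambda\theta_e}=z_e$. Set $T_e=\theta_e+\tau$, where $\tau=2\pi N/|\lambda|$ and $N$ is a positive integer, and substitute $p=\lambda+\sigma/\tau$. As $N\to\infty$, the second factor of (4) converges locally uniformly in $\sigma$ to $\det(I-e^{-\sigma}H(\lambda)Z)$. This limit is not identically zero, and it vanishes at $\sigma=\log\mu$. Hence $\chi_T$ has a root with positive real part for large $N$, a contradiction. ∎

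For imaginary $\lambda$, define

$$P=H(\lambda)\,\mathrm{diag}(e^{-\lambda T^0_e}),\qquad f(z)=\det(I-PZ).\tag{5}$$

The next proof uses a standard device from the theory of stable polynomials (see, e.g., [15]).

*Lemma 3:* Let the protocol be leaderless and delay robust, and let the imaginary number $\lambda$ be a root of $\chi_{T^0}$ of multiplicity $\kappa$. Then $f$ has no zero in the open unit polydisc, and it vanishes to order at least $\kappa$ at $z=\mathbf 1$.

*Proof:* The first claim follows from Lemma 2 by letting $p\to\lambda$, since $f(0)=1$. For the second, consider

$$\Phi(\sigma,w)=\det\big(I-H(\lambda+\sigma)\,\mathrm{diag}(e^{-\lambda T_e^0-w_e})\big).$$

This function is holomorphic near the origin. It is zero-free on the cone where $\sigma$ and all $w_e$ have positive real parts.

Let $\Phi_r$ be its lowest nonzero homogeneous Taylor term, of degree $r$. Since $\Phi_r=\lim_{\epsilon\downarrow0}\epsilon^{-r}\Phi(\epsilon\,\cdot)$, it is zero-free on the same cone. In particular $\Phi_r(1,T^0)\ne0$. Thus $\Phi(\sigma,\sigma T^0)$ vanishes to order exactly $r$, which gives $r=\kappa$. Setting $\sigma=0$ completes the proof. ∎

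### B. Extraction of the Cascade

Let $P$ be any complex matrix indexed by $\mathcal E$, and let $L=I-P$. Draw an *arrow* $e\to f$ when $P_{fe}\ne0$. Call a set $\mathcal K\subseteq\mathcal E$ *singular* if the principal submatrix $L[\mathcal K]$ is singular; the empty set is nonsingular. Call $J$ a *cut* if $\mathcal E\setminus J$ is nonsingular. A *source component* of a set is a strongly connected component of its arrows that receives no arrow from the rest of the set.

*Lemma 4:* Suppose that

(a) every superset of a singular set is singular;

(b) $\dim\ker L=1$;

(c) the smallest cut has $k$ elements.

Then there are nonzero vectors $\xi^1,\dots,\xi^k$ with pairwise disjoint supports $S_1,\dots,S_k$ such that

1. $L\xi^1=0$, and $L\xi^j$ is supported in $S_1\cup\dots\cup S_{j-1}$;
2. each $S_j$ has exactly one source component $\mathcal K_j$, and $\mathcal K_j$ contains a cycle of arrows;
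3. for $j<k$, some arrow leads from $S_{j+1}$ to $\mathcal K_j$.

*Proof:* Let $\xi^1=\xi$ span $\ker L$, let $S$ be its support, and let $R=\mathcal E\setminus S$. By (a), every singular set meets every cut.

*Step 1: A cut that is minimal under inclusion has exactly one element in $S$.* Let $J$ be such a cut and $U=\mathcal E\setminus J$. Listing the columns in $J$ first, define

$$\Lambda=\big[\,I,\ -L_{JU}L_{UU}^{-1}\,\big],\qquad\Theta=L_{JJ}-L_{JU}L_{UU}^{-1}L_{UJ}.$$

Then

$$\Lambda Ly=\Theta y_J\quad\text{for every vector }y.\tag{6}$$

For nonempty $J'\subseteq J$, minimality gives $\det\Theta[J']=\det L[U\cup J']/\det L[U]=0$. Hence the digraph of $\Theta$ has no loop or cycle, because a shortest one would give a principal minor with exactly one nonzero term. We can therefore order $J=\{c_1,c_2,\dots\}$ so that $\Theta$ is strictly upper triangular.

Restriction to $J$ maps $\ker L$ isomorphically onto $\ker\Theta$. By (b), all superdiagonal entries of $\Theta$ are nonzero, and the first unit vector spans $\ker\Theta$. Thus $J\cap S=\{c_1\}$.

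*Step 2: The source component.* Let $\mathcal K$ be a source component of $S$. Then $\xi_{\mathcal K}=P[\mathcal K]\xi_{\mathcal K}$, so $\mathcal K$ is singular and contains a cycle. It meets the cut $J$ of Step 1, and so it contains $c_1$. Hence $\mathcal K$ is unique. This proves the lemma for $k=1$. Assume from now on that $k\ge2$.

*Step 3: The smallest cut of $L[R]$ has $k-1$ elements.* Fix a cut $J=\{c_1,\dots,c_k\}$, ordered as in Step 1. By (a), the set $R\setminus\{c_2,\dots,c_k\}\subseteq U$ is nonsingular.

Conversely, suppose that $J'\subseteq R$ and that $R\setminus J'$ is nonsingular. Then $S\cup J'$ contains a minimal cut of $L$. That cut has at least $k$ elements, only one of which lies in $S$. Thus $|J'|\ge k-1$. In particular, $L[R]$ is singular.

*Step 4: If $c\in S$ and $\Lambda_{jc}\ne0$, then $j=1$ and $c\in\mathcal K$.* This is clear for $c=c_1$. Otherwise $c\notin J$, and we claim that $J'=\{c,c_{j+1},\dots,c_k\}$ is a cut.

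Let $y$ vanish on $J'$, with $Ly$ supported in $J'$. Rows $j,\dots,k$ of $\Theta y_J$ vanish by triangularity. Row $j$ of (6) gives $\Lambda_{jc}(Ly)_c=0$, so $(Ly)_c=0$. Each row $l>j$ then gives $(Ly)_{c_l}=0$. Hence $Ly=0$, and $y$ is a multiple of $\xi$. Since $y_c=0\ne\xi_c$, we obtain $y=0$, which proves the claim.

The cut $J'$ has $k-j+1$ elements, so $j=1$. It meets $\mathcal K\subseteq S$, so $c\in\mathcal K$.

*Step 5: The next layer.* Let $\eta\in\ker L[R]$, extended by zero on $S$. Then $L\eta$ is supported in $S$. By (6) and Step 4, rows $2,\dots,k$ of $\Theta\eta_J$ vanish. Back substitution gives $\eta_{c_l}=0$ for $l\ge3$.

If also $\eta_{c_2}=0$, then $\eta$ lies in the kernel of the nonsingular matrix $L[R\setminus J]$, so $\eta=0$. Therefore $\dim\ker L[R]=1$. For $\eta\neq0$, the first row of (6) reads

$$\sum_{c\in\mathcal K}\Lambda_{1c}(L\eta)_c=\Theta_{12}\,\eta_{c_2}\neq0.$$

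Since $(L\eta)_c=-(P\eta)_c$ on $S$, some arrow leads from the support of $\eta$ to $\mathcal K$.

The matrix $L[R]$ thus satisfies (a)–(c) with $k-1$ in place of $k$. Induction, with $\xi^2=\eta$, completes the proof. ∎

We can now state the first main result.

*Theorem 1:* Let $m=1$ and let the delays be independent. If a leaderless, delay-robust linear protocol achieves consensus on a polynomial $d$ of order $k$, then $\mathcal G$ contains a $k$-chain.

*Proof:* Let $\lambda$ be a root of $d$ of multiplicity $k$, and define $P$ and $f$ by (5). The bijection in Definition 2 commutes with differentiation. Hence $\lambda$ is a $k$-fold root of $\chi_{T^0}$, and the solutions that are constant multiples of $e^{\lambda t}$ form a line. Since $A$ is Hurwitz, these solutions correspond to the vectors in $\ker L$, so (b) holds.

One such solution has $q_{d,i}=e^{\lambda t}$ at every agent. Every agent therefore receives a channel in the support of the kernel vector.

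To verify (a), let $\mathcal K$ be singular. Set $z_e=u\in(0,1)$ for $e\in\mathcal K$, and regard $f$ as a function of the remaining variables. By Lemma 3, it is zero-free on their open polydisc. Its limit as $u\uparrow1$ vanishes at the origin, and so it is the zero polynomial. Evaluating it at vectors of zeros and ones gives (a).

Next, let $J$ be a cut. Set $z_e=u$ on $J$ and $z_e=1$ elsewhere. Then $f$ becomes a polynomial in $u$ of degree at most $|J|$. It is nonzero at $u=0$, and it vanishes to order at least $k$ at $u=1$. Thus every cut has at least $k$ elements.

Apply Lemma 4, keep the first $k$ layers, and put $\mathcal E_j=S_j$. An arrow $e\to f$ implies $e^+=f^-$. Hence $\mathcal K_j$ contains a cycle $\mathcal C_j$ of $\mathcal G$, from which the receiver of every channel in $S_j$ can be reached along $S_j$. For $j=1$, these receivers are all the agents. Finally, take $i_j=e^+=f^-$ for an arrow from $e\in S_{j+1}$ to $f\in\mathcal K_j$. This gives a $k$-chain. ∎

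*Remark 2:* For $d=p^2$, the set $S_1$ consists of the channels that carry the common position. The vector $\xi^2$ is a constant signal that sustains itself on other channels and drives $S_1$. This is the role of the observer in [1].

For nonnegative $P$, Rothblum's index theorem [16] relates a Jordan block at the spectral radius to a chain of strongly connected classes. Lemma 4 replaces nonnegativity by (a). It allows cancellations, and it allows feedback from later stages of the cascade to earlier ones.

*Corollary 1:* In Theorem 1, let $d=p^2$, and let all signals be zero before $t=0$. If the initial state of every agent influences the final velocity, then $\mathcal G$ has at least $2n$ channels.

*Proof:* Let $\xi$ and $\ell$ span the right and left kernels of $L$. No single channel is a cut, so the adjugate of $L$ has zero diagonal. The adjugate is a nonzero multiple of $\xi\ell^T$, so $\xi$ and $\ell$ have disjoint supports.

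The row vector $\ell^TCA^{-1}$ spans the left kernel of $A+BC$. The inverse of the characteristic matrix has a double pole at zero, and the rows of its leading coefficient lie in this kernel. The final velocity is therefore a fixed multiple of $\ell^TCA^{-1}x(0)$. Hence every agent sends a channel in the support of $\ell$. Every agent also receives a channel in the support of $\xi$. ∎

The protocol of Remark 1 attains this bound on a directed ring.

## IV. Adaptive Consensus Scheme

We now construct a protocol from any $k$-chain. For $m>1$, it is applied to each coordinate separately, with one copy of the channels per coordinate.

### A. Cascade of Distributed Observers

*Lemma 5:* Let $\Omega$ be a nonempty finite set of imaginary numbers, closed under conjugation, and let $T>0$. There is a real, stable, strictly proper rational function $h$ with $h(\lambda)=e^{\lambda T}$ on $\Omega$ and $|h|<1$ on the rest of the closed right half plane.

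*Proof:* Unimodular values at finitely many boundary points can be interpolated by a finite Blaschke product [17]. Choose such a product $\beta$ for the right half plane, with $\beta(\lambda)=e^{\lambda T/2}$ on $\Omega$. Put

$$X(p)=\sum_{\lambda\in\Omega}\frac1{p-\lambda},\qquad h(p)=\beta(p)\,\overline{\beta(\bar p)}\,\frac{X(p)}{1+X(p)}.$$

On the closed right half plane outside $\Omega$ we have $\operatorname{Re}X\ge0$, so the last factor has modulus less than one. It equals one on $\Omega$ and vanishes at infinity. ∎

Let $\Omega_j$ be the set of roots of $d$ with multiplicity at least $j$. For $e\in\mathcal E_j$, take the filter $h_e$ that Lemma 5 gives for $\Omega_j$ and $T^0_e$. For $d=p^k$, we simply take $h_e=1/(p+1)$.

Let $\mathcal U_j$ be the set of agents reachable from $\mathcal C_j$ along $\mathcal E_j$. For $i\in\mathcal U_j$, let $\mathcal N_{j,i}$ be the set of channels of $\mathcal E_j$ from $\mathcal U_j$ to $i$; it is nonempty. Agent $i\in\mathcal U_j$ computes

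$$v_{j,i}=\frac1{|\mathcal N_{j,i}|}\sum_{e\in\mathcal N_{j,i}}h_e(p)\,e^{-pT_e}\,v_{j,e^-}+u_{j,i}\tag{7}$$

and sends it on its outgoing channels in $\mathcal E_j$.

The inputs $u_{j,i}$ connect the layers. For $j<k$, take a simple path from $i_j$ to $\mathcal C_j$ along $\mathcal E_j$, and let $i_j'$ be its first agent in $\mathcal U_j$. This agent is a root of layer $j$, and (7) does not use the channels that precede it. Relay $v_{j+1,i_j}$ along those channels, with the filter $1/(p+1)$ at each agent from $i_j$ to $i'_j$ inclusive, and let $u_{j,i_j'}$ be the result. All other inputs, and all unused channels, are zero.

Finally, set

$$q_{d,i}=\varphi_i(p)\,v_{1,i},\qquad\varphi_i(p)=\frac{\psi_i(p)}{(p+1)^{\deg d+2}},\tag{8}$$

where the real polynomials $\psi_i$, of degree less than $\deg d$, are chosen in the proof below. All filters are realized minimally.

### B. Consensus Scheme

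The filter (8) also provides $\dot q_{d,i}$ and $\ddot q_{d,i}$. Define $\dot q_{r,i}=\dot q_{d,i}-(q_i-q_{d,i})$ and $s_i=\dot q_i-\dot q_{r,i}$. As in [1], we use the Slotine–Li controller [18],

$$\tau_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})\hat a_i-K_is_i,\qquad\dot{\hat a}_i=-\Gamma_iY_i^Ts_i,\tag{9}$$

with symmetric positive definite $K_i$ and $\Gamma_i$.

*Theorem 2:* Let $d$ have order $k$, let $\mathcal G$ contain a $k$-chain, and let $T^0$ be any positive delay vector. The polynomials $\psi_i$ can be chosen so that the following hold.

1. The protocol (7), (8) is leaderless, is delay robust for independent delays, and achieves consensus on $d$.
2. Under (9) and the nominal delays, $q_i-q^*\to0$ for all $i$ and a common $q^*\in\mathcal S_d$.
3. If $d=p^2$, then under any positive constant delays the velocities $\dot q_i$ converge to a common constant, which can take any value. The differences $q_i-q_l$ converge to constants, and these vanish for $T=T^0$.

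*Proof:* Each agent consists of stable filters without an internal feedback loop, so the protocol is leaderless. Write (7) as $v_j=W_j(p)v_j+u_j$. The layers form a cascade, so $\chi_T$ is a Hurwitz polynomial times $\prod_j\det(I-W_j(p))$. For any delays, $\|W_j(p)\|_\infty<1$ on the closed right half plane outside $\Omega_j$. This proves delay robustness.

Let $T=T^0$ and $\lambda\in\Omega_j$. Then $W_j(\lambda)$ is a stochastic matrix as in Lemma 1. The derivative at $\lambda$ of its eigenvalue through $1$ is a positive multiple of

$$\sum_i\frac{\gamma_i}{|\mathcal N_{j,i}|}\sum_{e\in\mathcal N_{j,i}}\Big(\frac{h_e'(\lambda)}{h_e(\lambda)}-T_e^0\Big).$$

This number has negative real part, because $|h_e|\le|h_e(\lambda)|$ in the right half plane and $T^0_e>0$. Hence $\lambda$ is a simple zero of $\det(I-W_j)$. The roots of $\chi_{T^0}$ in the closed right half plane are therefore those of $d$, with the same multiplicities.

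Consider a nonzero solution that is a constant multiple of $e^{\lambda t}$, where $d(\lambda)=0$. Let $j$ be the largest index with $v_j\ne0$. Then $\lambda\in\Omega_j$, and $v_j$ is a nonzero multiple of $e^{\lambda t}\mathbf 1$. If $j\ge2$, then $u_{j-1}$ is nonzero exactly at the root $i'_{j-1}$. Multiplying $(I-W_{j-1}(\lambda))v_{j-1}=u_{j-1}$ by the left eigenvector of that layer gives a contradiction. Hence $j=1$, and every $v_{1,i}$ is nonzero.

Let $\Psi_i$ map a persistent solution to its signal $v_{1,i}$. This map commutes with differentiation. If its kernel were nontrivial, the complexified kernel would contain a pure exponential solution, which we have just excluded. Comparing dimensions shows that $\Psi_i$ is an isomorphism onto $\mathcal S_d$.

Differentiation is a cyclic operator on $\mathcal S_d$, and $\Psi_1\Psi_i^{-1}$ commutes with it. Thus $\Psi_1\Psi_i^{-1}$ is a real polynomial in $\mathrm d/\mathrm dt$. Since $\mathrm d/\mathrm dt+1$ is invertible on $\mathcal S_d$, we can choose $\psi_i$ so that $\varphi_i$ acts on $\mathcal S_d$ as $\Psi_1\Psi_i^{-1}$. Then $q_{d,i}=v_{1,1}$ for all $i$ along persistent solutions. This proves 1).

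By Properties 2 and 3, the function

$$V_i=\tfrac12s_i^TM_is_i+\tfrac12(\hat a_i-a_i)^T\Gamma_i^{-1}(\hat a_i-a_i)$$

satisfies $\dot V_i=-s_i^TK_is_i$. The error $\tilde q_i=q_i-q_{d,i}$ obeys $\dot{\tilde q}_i=-\tilde q_i+s_i$. Hence the solutions exist for all time, $\hat a_i$ is bounded, $s_i\in L_2\cap L_\infty$, and $\tilde q_i\to0$. This holds for any delays, and it proves 2).

For $d=p^2$, the filters in (7) do not depend on $T^0$, so the analysis of (7) applies to every positive $T$. The persistent parts of the $v_{1,i}$ are affine functions. Their derivatives form a constant solution, so they have a common slope, and this slope is arbitrary. Moreover, $\varphi_i(0)=1$, because $\Psi_1\Psi_i^{-1}$ fixes constants. The $q_{d,i}$ therefore approach affine functions with the same slope, and $\dot q_{d,i}$ and $\ddot q_{d,i}$ are bounded.

By Property 1, $\dot s_i$ is bounded. Barbalat's lemma gives $s_i\to0$, and so $\dot{\tilde q}_i\to0$. This proves 3). ∎

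Theorems 1 and 2 together give the exact condition, which does not depend on the nominal delays. For second-order consensus it takes a simple form.

*Corollary 2:* Let $\mathcal G$ be strongly connected, let $m=1$, and let the delays be independent. A leaderless, delay-robust linear protocol for consensus on $p^2$ exists if and only if the channels of some cycle can be deleted so that the remaining graph has a spanning tree and every agent still receives a channel.

*Proof:* Given a $2$-chain, delete $\mathcal C_2$.

Conversely, let $\mathcal E_2=\mathcal C_2$ be the deleted cycle, and let $\mathcal E_1$ consist of the other channels. No channel of $\mathcal E_1$ enters the set $\mathcal R$ of roots of $(\mathcal V,\mathcal E_1)$ from outside. Since every agent receives a channel of $\mathcal E_1$, the set $\mathcal R$ contains a cycle $\mathcal C_1\subseteq\mathcal E_1$. By strong connectivity, either $\mathcal R=\mathcal V$ or a channel of $\mathcal C_2$ enters $\mathcal R$. In both cases, we can take $i_1\in\mathcal R$ on $\mathcal C_2$. ∎

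*Remark 3:* Unlike the local design of [1], the construction uses knowledge of the whole graph. With a leader that generates $q^*$ by itself, no cycle is needed, since relaying along a spanning tree and filtering as in (8) works for every $d$. The chain is thus the exact cost of having no leader in this class of protocols.

## V. Shared Delays, Coupled Coordinates and Nonlinear Protocols

When parallel channels share a delay, or when coordinates are mixed, Lemma 4 no longer applies. The order is nevertheless limited by the cycles of the graph. The proof uses a Fejér kernel argument familiar from the theory of power sums [19].

*Theorem 3:* Let $m\ge1$, and let the delays be independent or shared.

1. For a leaderless, delay-robust linear protocol, every imaginary root of $\chi_{T^0}$ has multiplicity at most $\nu^*$. In particular, consensus of order $k$ requires $km\le\nu^*$.
2. Let $\mathcal G$ be strongly connected, and replace every channel by $N$ parallel copies. The largest achievable order is $N\nu^*/m-O(1)$ as $N\to\infty$, where $\nu^*$ refers to $\mathcal G$.

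*Proof:* Let $\lambda$ be an imaginary root of multiplicity $\kappa$, and define $f$ by (5). Choose a minimizer $l_e=n_e/Q$ in (1), with integers $n_e\ge0$ and $Q\ge1$. By averaging, we may take it constant on each link. Let $g(u)$ be the polynomial obtained from $f$ by setting $z_e=u^{n_e}$. Its degree $D$ is at most $\sum_en_e=Q\nu^*$.

Every nonconstant term in the expansion of $\det(I-PZ)$ contains the variables of a cycle of $\mathcal G$. Hence $g(u)=1+O(u^Q)$. By Lemma 3, $g$ vanishes to order at least $\kappa$ at $u=1$. It has no zero in $|u|<1$, because it is the limit as $\theta\uparrow1$ of the zero-free functions obtained by setting $z_e=\theta u^{n_e}$. Thus

$$g(u)=\prod_{r=1}^D(1-\alpha_ru),\qquad|\alpha_r|\le1,$$

and at least $\kappa$ of the $\alpha_r$ equal one. Taking logarithms shows that $\sum_r\alpha_r^j=0$ for $1\le j<Q$.

The function

$$\phi(\alpha)=1+2\operatorname{Re}\sum_{j=1}^{Q-1}\Big(1-\frac jQ\Big)\alpha^j$$

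is harmonic, and it equals $|1+\alpha+\dots+\alpha^{Q-1}|^2/Q$ on the unit circle. It is therefore nonnegative on the closed disc, with $\phi(1)=Q$. Consequently

$$\kappa Q\le\sum_r\phi(\alpha_r)=D\le Q\nu^*.$$

Consensus of order $k$ gives a root with $\kappa=km$. This proves 1) and the upper bound in 2).

For the lower bound, allot $N'=\lfloor N/m\rfloor$ copies of $\mathcal G$ to each coordinate. Take an optimal fractional packing, with $r$ cycles of weights $\omega_1,\dots,\omega_r$, and reserve $r$ of the copies. The other copies contain $\lfloor(N'-r)\omega_l\rfloor$ copies of the $l$-th cycle for every $l$, all channel-disjoint.

List these cycles so that copies of the same cycle are consecutive. Add one reserved copy of $\mathcal G$ to the first layer, and one at each change of cycle. This gives a chain of length at least $(N'-r)\nu^*-r$, and Theorem 2 applies. ∎

We finally let each agent, together with its controller, be a nonlinear system, with $m=1$. Denote its received signals by $u_i$ and its sent signals by $y_i$.

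*Assumption 1:* There is $\xi\in\mathbb R^{\mathcal E}$ such that, for every $c\in\mathbb R$, adding $c$ to the positions and $c\xi_e$ to the signal on each channel maps solutions to solutions.

A *uniform motion of velocity $v$* is a solution in which $\dot q_i\to v$ and all the functions $q_i-vt$ and $y_e-\xi_evt$ converge.

*Assumption 2:* For each $v$ there is a constant $\Lambda_v$ with the following property. Any two uniform motions of velocity $v$, under the same or different delays, satisfy at every agent

$$\lim_{t\to\infty}|(y_i,q_i)-(y_i',q_i')|\le\Lambda_v\lim_{t\to\infty}|u_i-u_i'|.$$

Assumption 1 says that the choice of origin is immaterial. Assumption 2 is the nonlinear counterpart of being leaderless.

Call $e$ a *position channel* if $\xi_e\ne0$. Call it *auxiliary* if $\xi_e=0$ and it does not simply carry the sender's velocity. With shared delays, we first subtract multiples of one position channel of a link from the others, so that each link has at most one position channel.

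*Theorem 4:* Let $m=1$, let Assumptions 1 and 2 hold, and let the delays be independent or shared. Suppose that, for some $v\ne0$, a uniform motion of velocity $v$ exists for a set of admissible delay vectors that is not Lebesgue null. Then every agent receives a position channel, and the auxiliary channels contain a cycle.

*Proof:* If an agent received no position channel, a translation would change its position but not its inputs. This contradicts Assumption 2.

Let $S$ be the set of position channels, and fix $e_0\in S$. For a uniform motion of velocity $v$, let $\eta_e=\lim(y_e-\xi_evt)$. The corresponding limit at the receiver is $\upsilon_e=\eta_e-\xi_evT_e$. By Assumption 1, we may normalize $\upsilon_{e_0}=0$.

Suppose that the auxiliary channels contain no cycle, and order the agents so that these channels point forward. Compare two normalized uniform motions of velocity $v$. Their velocity channels have the same limits. Applying Assumption 2 to the agents in order gives

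$$|\eta-\eta'|\le\Lambda'\,|\upsilon_S-\upsilon_S'|,$$

with $\Lambda'$ independent of the two motions. The $|S|$ delays

$$T_e=\frac{\eta_e-\upsilon_e}{\xi_ev},\qquad e\in S,$$

are therefore a Lipschitz function of the $|S|-1$ numbers $\upsilon_e$, $e\in S\setminus\{e_0\}$. The image of such a function is null in $\mathbb R^{|S|}$. In both delay models these $|S|$ delays are distinct coordinates, so we have a contradiction. ∎

*Remark 4:* Theorem 4 needs only arbitrarily small delay errors. Under its assumptions, exchanging positions and velocities alone is insufficient on every graph.

## VI. Examples

The following examples are analytical. Unless stated otherwise, $m=1$, the delays are independent, and the protocols are those of Definition 2.

### A. Directed Rings

A directed ring with $r$ channels per link has $\nu^*=r$, and any $k$ parallel copies of the ring form a $k$-chain. By Theorems 2 and 3, consensus of order $k$ in $\mathbb R^m$ is achievable exactly when $r\ge km$. This holds with shared delays and coupled coordinates as well.

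### B. Bidirectional Graphs

Replace each edge of a connected simple undirected graph by one channel in each direction. In a tree, deleting any directed cycle disconnects the graph. In any other graph, deleting one orientation of an undirected cycle preserves strong connectivity. By Corollary 2, second-order consensus is achievable exactly when the graph is not a tree.

A tree with $n\ge2$ has $n-1$ disjoint directed cycles, so counting cycles does not give the exact condition. It does contain a $1$-chain, and hence supports consensus on a constant plus any finite number of distinct harmonics.

### C. A Protocol Without an Observer

Consider two agents with

$$\ddot q_i=-2\dot q_i-q_i+(2+T^0)\dot q_j(t-T)+q_j(t-T).$$

This can be realized in the form (3) with one channel in each direction. The characteristic function has the two factors

$$(p+1)^2\mp\big[(2+T^0)p+1\big]e^{-pT}.$$

For $T=T^0$, the first factor has a double root at zero. As $T=T^0\to0$, the factors tend to $p^2$ and $p^2+4p+2$. The agents therefore reach second-order consensus for small nominal delays.

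If $T<T^0$, however, the first factor vanishes at zero with derivative $T-T^0<0$, and it tends to $+\infty$ along the positive real axis. It then has a positive root, however small the delay error is. Here the second loop is needed only because of the robustness requirement.

## VII. Conclusion

In this paper, we have characterized the graphs that support leaderless, delay-robust linear consensus of order $k$, for one coordinate and independent channel delays. Every protocol in the class of Definition 2 contains a cascade of $k$ loops on disjoint channels. Conversely, every $k$-chain yields an adaptive scheme for uncertain mechanical systems. With shared delays or coupled coordinates, the fractional cycle packing number gives an asymptotically sharp bound, and the exact condition for a given graph remains open. For second-order consensus in one coordinate, an auxiliary loop is also necessary for nonlinear protocols that satisfy Assumptions 1 and 2 and sustain a nonzero velocity under small delay errors.
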